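# A Short Proof of the Convergence of Optimal Transportation Plans

Claude

*Autonomous unpublished manuscript*

Cuesta-Albertos, Matrán and Tuero-Díaz proved that optimal transportation plans for the quadratic cost in $\mathbb R^p$ converge when their marginals converge weakly, provided that all the marginals have finite second moments and the limit of the first ones is absolutely continuous. The convergence holds in distribution, and it holds almost surely if the first coordinates converge almost surely. We give a short proof of these results and of the consistency of empirical plans. It uses no convex potentials, no differentiation or density theorem, and no previous result on optimal transportation.

*AMS subject classifications:* 60B10, 60E05, 49Q22.

*Key words and phrases:* optimal transportation plans, cyclical monotonicity, convergence in distribution, almost sure convergence, consistency.

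## 1. INTRODUCTION

The Monge–Kantorovich problem asks for the cheapest way of carrying one distribution of mass onto another. Let $\mathscr P_2$ be the class of probabilities on $\mathbb R^p$ with finite second moment. For $P,Q\in\mathscr P_2$, let $M(P,Q)$ be the class of probabilities on $\mathbb R^p\times\mathbb R^p$ whose marginals are $P$ and $Q$. We call $\mu\in M(P,Q)$ an *optimal transportation plan* (o.t.p.) between $P$ and $Q$ if it minimizes $\int\|x-y\|^2\,d\mu$ over this class. Since the marginals are fixed, this is the same as maximizing

$$I(\mu):=\int\langle x,y\rangle\,\mu(dx,dy).$$

We use the same name for a pair $(X,Y)$ of random vectors with law $\mu$. If $Y=H(X)$, we call $H$ an *optimal map*.

Suppose that $P_n\to P$ and $Q_n\to Q$ weakly, that all these probabilities belong to $\mathscr P_2$, and that $P$ is absolutely continuous. Let $H_n$ and $H$ be the corresponding optimal maps, and let $X_n$ and $X$ have laws $P_n$ and $P$. Extending a result in [16], it was shown in [5] that $(X_n,H_n(X_n))$ converges in distribution to $(X,H(X))$, and that

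$$X_n\to X\ \text{ a.s.}\quad\Longrightarrow\quad H_n(X_n)\to H(X)\ \text{ a.s.}$$

The consistency of empirical optimal maps was also obtained there. The second moments need not converge, and the supports may be unbounded or have empty interior.

Our purpose is to prove these three results, in the same generality, by a simpler argument. They are Theorems 3.2, 3.4 and 4.2 below, numbered as in [5]. As in that paper, finite second moments are assumed throughout.

### 1.1. *Earlier Proofs*

The proof in [5] starts from the existence and uniqueness of optimal maps (see [2, 4]), their almost everywhere continuity, and the fact that an absolutely continuous probability charges every small cone at almost every point. It continues with a truncation argument for the Wasserstein distance and an estimate of angles. The case $P_n=P$, without moments, was treated in [9].

Convergence in distribution is now usually obtained by passing to the limit in the cyclical monotonicity of the supports, as in [10] and [17, Theorem 5.20]. The limit is identified by means of Rockafellar's convex potential and the almost everywhere differentiability of convex functions.

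Pointwise convergence then requires a second argument. In [18] and [11, Section 1.7] it rests on Lebesgue density points, a local boundedness result, and the continuity properties of maximal monotone maps. In [6] it is derived, under further assumptions, from the convergence of the potentials. In [15] it follows from the convergence of maximal monotone graphs in the Fell topology; this needs no moments and gives locally uniform conclusions, but it is confined to the interior of the support of $P$.

### 1.2. *The Present Proof*

We keep the passage to the limit in cyclical monotonicity and replace the remaining machinery by three short arguments.

(i) A cyclically monotone plan is optimal, because we may take expectations in the defining inequality along a chain of random points (Proposition 2.1).

(ii) Outside a null set of values of $x$, each point $(x,y)$ of an *arbitrary* subset of $\mathbb R^p\times\mathbb R^p$ is "surrounded" by other points of that set in $2p$ directions. This follows from Fubini's theorem (Proposition 2.2).

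(iii) At a surrounded point, monotonicity gives $\|y_n-y\|\le\sqrt p\,\varepsilon\,(1+\|y_n-y\|)$ for large $n$, whenever $(x_n,y_n)$ lies in the support of the $n$th plan and $x_n\to x$ (Lemma 3.1).

The inequality in (iii) yields boundedness and convergence at once. When all the plans are equal, it also shows that an o.t.p. is given by a map, from which uniqueness follows. Thus the structure theorem on which the earlier proofs depend comes from the same lemma as the convergence.

### 1.3. *Origin of the Ingredients*

The characterization in Proposition 2.1 is classical [8, 13, 14]. Its necessity half is the usual rerouting argument [8], written here with a random sample. The chain in the sufficiency half is due to Beiglböck [1], who combines it with the ergodic theorem; we observe that in $\mathscr P_2$ an expectation suffices. A related proof without duality appears in [7].

The idea of testing monotonicity against points in a cone is taken from [5]. Regular points of a plan, selected with countably many balls in the second variable, are used in [3], where they come from Lebesgue's density theorem. A cone lemma close to Proposition 2.2 is given in [12]. The proof of uniqueness by averaging two plans is standard. Our contribution is the reduction of the whole theorem to (i)–(iii).

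## 2. NOTATION AND PRELIMINARY FACTS

We write $\lambda_p$ for Lebesgue measure, $B(a,r)$ for an open ball, $\mathscr L(X)$ for the law of $X$, and $\xrightarrow{w}$ for weak convergence. The support of $\mu$ is $\operatorname{Supp}(\mu)$.

From measure theory we need Fubini's theorem, regular conditional distributions, Prokhorov's theorem and, in Section 4, the Glivenko–Cantelli theorem. We also use the following fact:

$$\text{if }\mu_n\xrightarrow{w}\mu,\text{ each point of }\operatorname{Supp}(\mu)\text{ is a limit of points }z_n\in\operatorname{Supp}(\mu_n).\tag{1}$$

Indeed, $\liminf_n\mu_n(B)\ge\mu(B)>0$ for every open ball $B$ centered at such a point.

A set $\Gamma\subset\mathbb R^p\times\mathbb R^p$ is *cyclically monotone* if, for every $m$ and all $(x_1,y_1),\dots,(x_m,y_m)\in\Gamma$,

$$\sum_{i=1}^m\langle x_i,y_i\rangle\ \ge\ \sum_{i=1}^{m-1}\langle x_{i+1},y_i\rangle+\langle x_1,y_m\rangle.\tag{2}$$

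The case $m=2$ says that $\Gamma$ is *monotone*: $\langle x'-x,y'-y\rangle\ge0$ for all $(x,y),(x',y')\in\Gamma$.

**PROPOSITION 2.1.** *Let $P,Q\in\mathscr P_2$. Then $\mu\in M(P,Q)$ is an o.t.p. if and only if $\operatorname{Supp}(\mu)$ is cyclically monotone.*

*Proof.* Suppose that $\mu$ is an o.t.p. Let $(X_1,Y_1),\dots,(X_m,Y_m)$ be independent with law $\mu$, and let $A$ be the event that they violate (2). Define $(X_1^*,\dots,X_m^*)$ as $(X_2,\dots,X_m,X_1)$ on $A$ and as $(X_1,\dots,X_m)$ off $A$. Since the $X_i$ have only been permuted,

$$\mu^*:=\frac1m\sum_{i=1}^m\mathscr L(X_i^*,Y_i)\in M(P,Q).$$

If $A$ had positive probability, we would have $I(\mu^*)>I(\mu)$. Hence the open set of $m$-tuples violating (2) is $\mu^{\otimes m}$-null, and so it does not meet $\operatorname{Supp}(\mu)^m$.

Conversely, suppose that $\operatorname{Supp}(\mu)$ is cyclically monotone, and let $\mu'\in M(P,Q)$. Draw $X_1$ from $P$. Then, successively, draw $Y_i$ from the conditional law under $\mu$ given $x=X_i$, and $X_{i+1}$ from the conditional law under $\mu'$ given $y=Y_i$. By induction, $\mathscr L(X_i,Y_i)=\mu$ and $\mathscr L(X_{i+1},Y_i)=\mu'$. In particular, the pairs $(X_i,Y_i)$ satisfy (2) a.s. Taking expectations gives

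$$m\,I(\mu)\ \ge\ (m-1)\,I(\mu')-\Big(\int\|x\|^2\,dP\int\|y\|^2\,dQ\Big)^{1/2}.$$

Divide by $m$ and let $m\to\infty$ to obtain $I(\mu)\ge I(\mu')$. ∎

Let $\mathscr E=\{\pm e_1,\dots,\pm e_p\}$ be the set of signed coordinate vectors. For $e\in\mathscr E$ and $\varepsilon>0$, consider the open cone

$$C(e,\varepsilon):=\Big\{v\ne0:\ \Big\|\frac{v}{\|v\|}-e\Big\|<\varepsilon\Big\}.$$

We say that $(x,y)$ is *surrounded by* $\Gamma$ if, for every $e\in\mathscr E$ and $\varepsilon>0$, there is $(x',y')\in\Gamma$ such that

$$x'-x\in C(e,\varepsilon)\qquad\text{and}\qquad\|y'-y\|<\varepsilon.\tag{3}$$

**PROPOSITION 2.2.** *For every $\Gamma\subset\mathbb R^p\times\mathbb R^p$ there is a Borel set $N$ with $\lambda_p(N)=0$ such that each $(x,y)\in\Gamma$ with $x\notin N$ is surrounded by $\Gamma$.*

*Proof.* Given $e\in\mathscr E$, a rational $\varepsilon>0$ and $q\in\mathbb Q^p$, put

$$F:=\{x:\ (x,y)\in\Gamma\text{ for some }y\in B(q,\varepsilon/2)\},$$

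$$L:=\{x\in F:\ F\cap(x+C(e,\varepsilon))=\emptyset\}.$$

No two points of $L$ differ by a vector of $C(e,\varepsilon)$. As the cone is open, the same is true of the closure $\bar L$. Thus $\bar L$ meets each line parallel to $e$ at most once, and $\lambda_p(\bar L)=0$ by Fubini's theorem. Let $N$ be the union of these countably many sets $\bar L$.

Now let $(x,y)\in\Gamma$ with $x\notin N$. Given $e$ and a rational $\varepsilon>0$, choose $q$ with $y\in B(q,\varepsilon/2)$. Then $x\in F\setminus L$, which provides $(x',y')\in\Gamma$ satisfying (3). ∎

## 3. CONVERGENCE IN DISTRIBUTION AND ALMOST SURELY

The following lemma is the only estimate in this section.

**LEMMA 3.1.** *Let $\Gamma_n$, $n\ge1$, be monotone sets, and suppose that each point of a set $\Gamma$ is a limit of points $z_n\in\Gamma_n$. Let $(x,y)$ be surrounded by $\Gamma$. If $(x_n,y_n)\in\Gamma_n$ and $x_n\to x$, then $y_n\to y$.*

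*Proof.* Fix $\varepsilon>0$ and $e\in\mathscr E$. Choose $(x',y')\in\Gamma$ as in (3), and $(x_n',y_n')\in\Gamma_n$ converging to it. For large $n$, the unit vector $u_n:=(x_n'-x_n)/\|x_n'-x_n\|$ is well defined, $\|u_n-e\|<\varepsilon$, and $\|y_n'-y\|<\varepsilon$. Monotonicity gives $\langle u_n,y_n\rangle\le\langle u_n,y_n'\rangle$, whence

$$\langle e,y_n-y\rangle\ \le\ \langle u_n,y_n'-y\rangle+\langle e-u_n,y_n-y\rangle\ \le\ \varepsilon\,(1+\|y_n-y\|).$$

Taking the maximum over the $2p$ vectors $e$, we find that, for large $n$,

$$\frac{\|y_n-y\|}{1+\|y_n-y\|}\le\sqrt p\,\varepsilon.$$

Since $\varepsilon$ is arbitrary, $y_n\to y$. ∎

**THEOREM 3.2.** *Let $P_n,Q_n,P,Q\in\mathscr P_2$, with $P\ll\lambda_p$, $P_n\xrightarrow{w}P$ and $Q_n\xrightarrow{w}Q$. Let $\mu_n$ be an o.t.p. between $P_n$ and $Q_n$, and $\mu$ an o.t.p. between $P$ and $Q$. Then $\mu$ is given by a Borel map, it is the only o.t.p. between $P$ and $Q$, and*

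$$\mu_n\xrightarrow{w}\mu.$$

*In particular, if $\mu_n=\mathscr L(X_n,H_n(X_n))$ and $\mu=\mathscr L(X,H(X))$, then $(X_n,H_n(X_n))$ converges in distribution to $(X,H(X))$.*

*Proof.* Let $\Gamma$ be the support of any o.t.p. between $P$ and $Q$. It is monotone by Proposition 2.1. Take $N$ from Proposition 2.2 and put

$$D:=\{x\notin N:\ (x,y)\in\Gamma\text{ for some }y\}.$$

The projection of $\Gamma$ is $\sigma$-compact and $P(N)=0$, so $D$ is a Borel set with $P(D)=1$. Apply Lemma 3.1 with $\Gamma_n=\Gamma$. Constant sequences show that each $x\in D$ has exactly one $y$ with $(x,y)\in\Gamma$, and general sequences show that this $y$ depends continuously on $x\in D$. Hence every o.t.p. between $P$ and $Q$ is concentrated on the graph of a Borel map.

If $\mu'$ is an o.t.p. between $P$ and $Q$, so is $(\mu+\mu')/2$. Therefore $\mu$ and $\mu'$ are concentrated on the same graph. They have the same first marginal, so they coincide.

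Finally, $\{\mu_n\}$ is tight because its marginals are. Let $\mu'\in M(P,Q)$ be the weak limit of a subsequence. Inequality (2) holds on each $\operatorname{Supp}(\mu_n)$ by Proposition 2.1, and it passes to $\operatorname{Supp}(\mu')$ by (1). By Proposition 2.1 again, $\mu'$ is an o.t.p., so $\mu'=\mu$. Prokhorov's theorem now gives $\mu_n\xrightarrow{w}\mu$. ∎

**COROLLARY 3.3.** *Assume the hypotheses of Theorem 3.2, and let $(x,y)$ be surrounded by $\operatorname{Supp}(\mu)$. If $(x_n,y_n)\in\operatorname{Supp}(\mu_n)$ and $x_n\to x$, then $y_n\to y$.*

*Proof.* By Proposition 2.1, Theorem 3.2 and (1), Lemma 3.1 applies to $\Gamma_n=\operatorname{Supp}(\mu_n)$ and $\Gamma=\operatorname{Supp}(\mu)$. ∎

**THEOREM 3.4.** *Assume the hypotheses of Theorem 3.2. Let $(X_n,Y_n)$ and $(X,Y)$ be defined on one probability space, with laws $\mu_n$ and $\mu$. If $X_n\to X$ a.s., then $Y_n\to Y$ a.s.*

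*In particular, let $H_n$ and $H$ be optimal maps from $P_n$ to $Q_n$ and from $P$ to $Q$. If $\mathscr L(X_n)=P_n$ and $X_n\to X$ a.s., then*

$$H_n(X_n)\to H(X)\qquad\text{a.s.}$$

*Proof.* Let $N$ be the null set which Proposition 2.2 assigns to $\operatorname{Supp}(\mu)$. With probability one, $(X_n,Y_n)\in\operatorname{Supp}(\mu_n)$ for all $n$, $(X,Y)\in\operatorname{Supp}(\mu)$, $X\notin N$, and $X_n\to X$. On this event Corollary 3.3 gives $Y_n\to Y$.

For the last assertion, note that $\mathscr L(X)=P$, and take $Y_n=H_n(X_n)$ and $Y=H(X)$. ∎

## 4. CONSISTENCY OF EMPIRICAL PLANS

Let $P,Q\in\mathscr P_2$ with $P\ll\lambda_p$. Let $\mu$ be an o.t.p. between them, and let $H$ be any version of the optimal map, defined on a set of $P$-probability one.

The consistency theorem in [5] concerns the set $\mathscr A$ of points $x$ at which $H$ is continuous and

$$P\big[B(x,\delta)\cap\{x'\ne x:\operatorname{ang}(x'-x,z)<\alpha\}\big]>0\quad\text{for all }z\ne0\text{ and }\delta,\alpha>0,\tag{4}$$

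where $\operatorname{ang}$ denotes the angle between two vectors. We work instead with

$$\mathscr A^*:=\{x:\ (x,H(x))\text{ is surrounded by }\operatorname{Supp}(\mu)\}.$$

The next lemma shows that nothing is lost.

**LEMMA 4.1.** *The set $\mathscr A^*$ contains $P$-almost every point, and it contains $\mathscr A$.*

*Proof.* We have $(x',H(x'))\in\operatorname{Supp}(\mu)$ for $P$-almost every $x'$. Together with Proposition 2.2, this proves the first claim.

Let $x\in\mathscr A$, $e\in\mathscr E$ and $\varepsilon>0$. Choose $\delta$ so that $\|H(x')-H(x)\|<\varepsilon$ for all $x'\in B(x,\delta)$ in the domain of $H$. The set in (4) with $z=e$ and $\alpha=\varepsilon$ has positive probability, so it contains some $x'$ with $(x',H(x'))\in\operatorname{Supp}(\mu)$. The distance between two unit vectors is at most their angle. Hence $(x',H(x'))$ satisfies (3) with $y=H(x)$. ∎

**THEOREM 4.2.** *Let $P,Q\in\mathscr P_2$ with $P\ll\lambda_p$, and let $H$ be an optimal map from $P$ to $Q$. Let $P_n^\omega$ and $Q_n^\omega$ be the empirical distributions of the first $n$ terms of i.i.d. sequences with laws $P$ and $Q$, and let $\mu_n^\omega$ be any o.t.p. between them. There is an event $\Omega_0$ of probability one such that, for every $\omega\in\Omega_0$,*

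$$n_k\to\infty,\quad(x_k,y_k)\in\operatorname{Supp}(\mu^\omega_{n_k}),\quad x_k\to x\in\mathscr A^*\quad\Longrightarrow\quad y_k\to H(x).$$

*In particular, if $\mu_n^\omega$ is given by a map $H_n^\omega$, then $H^\omega_{n_k}(x_k)\to H(x)$ whenever $\omega\in\Omega_0$, $n_k\to\infty$, $x_k\in\operatorname{Supp}(P^\omega_{n_k})$ and $x_k\to x\in\mathscr A$.*

*Proof.* Let $\Omega_0$ be the event on which $P_n^\omega\xrightarrow{w}P$ and $Q_n^\omega\xrightarrow{w}Q$. It has probability one by the Glivenko–Cantelli theorem. For $\omega\in\Omega_0$, apply Corollary 3.3 to the sequence $\{\mu^\omega_{n_k}\}_k$.

The last assertion follows from Lemma 4.1, because $(x_k,H^\omega_{n_k}(x_k))$ is an atom of $\mu^\omega_{n_k}$. ∎
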